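# BOOSTED OBLIQUE TREES GENERALIZE TO NEW VARIATIONS: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

A decision tree spends at least one training example on every region it distinguishes. Bengio, Delalleau, and Simard (2010) conjectured that forests and boosted trees are also too shallow to generalize to the unseen cells of a checkerboard. We determine how far they can generalize when splits are arbitrary hyperplanes. On a $d$-dimensional board with $n^d$ cells, where $d^6\le n\le 2^{\sqrt d}$, boosting reaches any fixed squared error from $n^{O(\sqrt d)}$ examples, and $n^{\Omega(\sqrt d)}$ examples are necessary. For the parity of the signs of $d$ real inputs, the number of examples lies between $e^{\Omega(\sqrt d)}$ and $e^{O(\sqrt{d\log d})}$. The lower bounds allow any number of trees. They assume a total weight polynomial in the sample size, which is automatic for random forests and greedy least-squares boosting. The upper bound extends to every Boolean formula over halfspaces. Thus forests can predict well after seeing an exponentially small fraction of the variations, yet they remain far less efficient than networks with two hidden layers.

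*Key words:* decision forests, boosting, oblique splits, checkerboard, parity function, depth separation.

## 1. INTRODUCTION

Many functions that we would like to learn have a short description and a huge number of variations. No training set can display all these variations, so a learner must infer most of them from the others. Which architectures permit this, and at what cost in examples?

Bengio, Delalleau, and Simard (2010) showed that an axis-aligned decision tree does not permit it. To fit parity or a checkerboard, such a tree needs about as many examples as there are cells. They observed that their argument does not cover sums of trees, and conjectured that forests and boosted trees nevertheless cannot generalize to unseen variations on the checkerboard. They also expected their analysis of trees to survive oblique splits and linear leaves, and they asked how much deeper architectures could improve on forests.

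We answer these questions quantitatively, using their criterion of squared error. Our main result, Theorem 5, is a square-root law: *on a fine checkerboard with $n^d$ cells, boosted oblique trees need $n^{\Theta(\sqrt d)}$ examples.* The same law holds for parity, up to a factor $\sqrt{\log d}$ in the exponent. Once oblique splits are allowed, the conjecture is therefore false, since boosting succeeds while almost every cell is empty. The separation that motivated it is true, since a threshold network with two hidden layers needs only $(nd)^{O(1)}$ examples.

Several earlier results are related. Lyu et al. (2024) prove that an axis-aligned voting forest needs size $n^d$ to represent the checkerboard with no error. Tan, Klusowski, and Balasubramanian (2024) give exponential sample bounds for greedily grown axis-aligned trees and forests. Telgarsky (2016) treats boosted oblique trees by counting oscillations along a line, but a line crosses only $O(nd)$ cells of our board. The exponential bounds of Eldan and Shamir (2016), Daniely (2017), and Venturi et al. (2022) concern one hidden layer, which corresponds to sums of trees with a single split. Safran (2026) separates all adjacent network depths using exponentially fine scales, whereas our lower bound already holds with two intervals per axis.

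A leaf of an oblique tree is a polytope, so we must bound the correlation of a polytope with the target. Surface area and noise sensitivity arguments (Klivans, O'Donnell, and Servedio 2008; De, Nadimpalli, and Servedio 2023) give polynomially small bounds, which are too weak here. We prove the bound $\exp(-\Omega(d/(\sqrt d+\log m)))$ for polytopes with $m$ facets. It resembles the bounds for small-depth Boolean circuits (Håstad 1986, 2014), and our induction is in the spirit of their random restrictions. The argument must use the continuous inputs, however, because on $\{0,1\}^d$ parity is an oblique tree with $d+1$ leaves.

## 2. DEFINITIONS

Logarithms are natural. The symbols $c$, $C$, and $d_0$ denote positive absolute constants that may change from one statement to another. We write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell_1$ norm.

**Definition 1 (Oblique Tree).** An oblique tree $T$ is a binary decision tree whose internal nodes test conditions $h(x)\ge0$, with $h$ affine, and whose leaves hold real constants. Its largest absolute leaf value is $\|T\|_\infty$.

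**Definition 2 (Forest and Weight).** A forest is a sum $F=\sum_jT_j$ of oblique trees, with coefficients absorbed into the leaves. Its weight is $\sum_j\|T_j\|_\infty$. It is an *$s$-forest* if its weight is at most $s$ and each tree has at most $s$ leaves. The number of trees is unrestricted.

**Definition 3 (Checkerboard and Parity Tasks).** Let $\chi(x)=(-1)^{\lfloor x_1\rfloor+\cdots+\lfloor x_d\rfloor}$ on $\mathbb R^d$. For an integer $n\ge2$, the checkerboard task has target $\chi$ and inputs uniform on $[0,n)^d$. The case $n=2$ is the parity task. The error of a predictor $F$ on a target $f$ is $\mathbb E(F-f)^2$.

**Definition 4 (Formula Task).** A formula task of size $L$ has inputs uniform on $[0,1]^d$. Its target, with values $\pm1$, is computed by a Boolean formula with arbitrary gates of fan-in two and $L$ leaves, each an affine test $h(x)\ge0$. After rescaling, parity is a formula task of size $d$.

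**Definition 5 (Stagewise Boosting).** Given $N$ independent examples labeled by $f$, let $\langle\cdot,\cdot\rangle_N$ be the empirical mean of a product. Stagewise boosting with $s$ leaves, step $\nu$, and $\tau$ rounds starts from $F_0=0$ and sets $F_{j+1}=F_j+\nu T_j$. Here $T_j$ maximizes $\langle f-F_j,T\rangle_N$ over oblique trees with at most $s$ leaves and values $\pm1$. Ties are broken arbitrarily, empty leaves may be pruned, and the output is $F_\tau$.

This is the usual small-step form of boosting (Friedman 2001; Zhang and Yu 2005), with an exact search for each tree.

**Definition 6 ($m$-Polytope).** A slab is a set $\{x:w\cdot x\in I\}$, where $I$ is an interval of any kind and $w$ may be zero. An $m$-polytope is the intersection of $m$ slabs with a product of bounded intervals. Two $m$-polytopes are *parallel* if they are described with the same vectors $w$.

Translates and coordinate slices of $m$-polytopes are $m$-polytopes. So are intersections of parallel ones. If $P$ and $P'$ are parallel and the dimension is at most $d$, then $P\setminus P'$ is a disjoint union of at most
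$$M=2(m+d)$$
$m$-polytopes. To see this, classify each point by the first constraint of $P'$ that it violates and by the side on which it does so. When summing over pieces we use concavity: for $0<\alpha<1$ and $a_j\ge0$,
$$\sum_{j=1}^p a_j^{1-\alpha}\le p^\alpha\Big(\sum_{j=1}^p a_j\Big)^{1-\alpha}.\tag{1}$$

## 3. THE EXTENT OF GENERALIZATION TO NEW VARIATIONS

### 3.1. Generalizing to Unseen Cells

Suppose that the target is determined by $r$ questions, each depending on a partition of the input space into $q$ cells. A tree asking them in turn has $q^r$ leaves. We instead encode each answer as a small displacement of the facets of a polytope. Multiplying answers then amounts to intersecting polytopes, which only *adds* their numbers of facets.

Two familiar ideas enter the construction. One is to perturb a convex function adapted to a polyhedral partition (see Brandenburg, Grillo, and Hertrich 2024). The other is to enumerate and verify intermediate values, as in depth reduction for circuits (Valiant 1983).

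Fix a domain $X$. A *$(k,q)$-question* is a function $g(\sigma(x))\in\{0,1\}$, where $\sigma(x)=(\mathbb 1_{h_i(x)\ge0})_i$ is the pattern of at most $k$ affine functions with $|h_i|\le1$ on $X$, and $\sigma$ takes at most $q$ values on $X$.

**Lemma 1.** *Suppose that $f:X\to\{-1,1\}$ is determined by at most $r$ adaptively chosen $(k,q)$-questions, and let $0<\delta\le1$. There is a sum $G$ of at most $(14k/\delta)^r$ oblique trees, each with at most $rq+1$ leaves and values in $\{-1,0,1\}$, such that $G$ takes values $\pm1$ on $X$. Moreover, $G(x)=f(x)$ whenever all the affine functions used satisfy $|h_i(x)|\ge\delta$.*

*Proof.* Consider one question, with set of patterns $\mathcal S$, and define
$$\Phi(x)=\max_{\sigma\in\mathcal S}\sum_i\sigma_ih_i(x),\qquad \Psi(x)=\max_{\sigma\in\mathcal S}\Big(\sum_i\sigma_ih_i(x)+\delta g(\sigma)\Big).$$
On $X$, the first maximum is attained at $\sigma(x)$. Hence $0\le\Phi\le k$, and clearly $\Phi\le\Psi\le\Phi+\delta$. If all $|h_i(x)|\ge\delta$, every other pattern loses at least $\delta$ in the first maximum, so $\Psi(x)=\Phi(x)+\delta g(\sigma(x))$. Therefore
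$$\hat g=\lceil\Psi/\delta\rceil-\lceil\Phi/\delta\rceil=\sum_{j=0}^{\lceil k/\delta\rceil}\big(\mathbb 1_{\Phi\le j\delta}-\mathbb 1_{\Psi\le j\delta}\big)$$
takes values in $\{0,1\}$ on $X$ and gives the correct answer at such points. Both $\hat g$ and $1-\hat g$ are signed sums of at most $7k/\delta$ indicators, each of an intersection of at most $q$ halfspaces.

Let $G$ be the result of answering every question with its $\hat g$. Then $G$ is a signed sum, over at most $2^r$ sequences of answers, of products of at most $r$ factors $\hat g$ or $1-\hat g$. Expanding gives at most $(14k/\delta)^r$ signed indicators of intersections of at most $rq$ halfspaces. Each is a tree that tests these halfspaces in turn. ■

**Theorem 1.** *Let $0<\epsilon\le1/2$. There is an $s$-forest that takes values $\pm1$ on the input cube and disagrees with the target with probability at most $\epsilon$, where*

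1. *$\log s\le C\sqrt{d\,\log n\,\log(nd/\epsilon)}$ for the checkerboard task;*
2. *$\log s\le C\sqrt{L\log(dL/\epsilon)}$ for every formula task of size $L$.*

*Proof.* For the checkerboard, put $\lambda=\log(nd/\epsilon)$. If $\lambda\ge d\log n$, one tree with $n^d$ leaves suffices. Otherwise, let $b=\lceil\sqrt{d\lambda/\log n}\,\rceil\le d$, and split the coordinates into $r\le2d/b$ blocks of size at most $b$. The parity of $\sum\lfloor x_i\rfloor$ over a block is an $(nd,n^b)$-question in the functions $(x_i-a)/n$, for $1\le a<n$. Each of these functions has absolute value below $\delta$ with probability at most $2\delta$. Lemma 1 with $\delta=\epsilon/(2nd)$ gives $\log s\le C(d\lambda/b+b\log n)$, as required.

For a formula, put $\lambda=\log(dL/\epsilon)$. If $\lambda\ge L$, one tree with $2^L$ leaves suffices. Otherwise, let $b=\lceil\sqrt{L\lambda}\,\rceil\le L$. Remove tests that are constant on the cube, and scale the others so that $\max|h_i|=1$. Each $h_i$ then has a coefficient of magnitude at least $1/d$, so $\Pr(|h_i|<\delta)\le2d\delta$.

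While more than $b$ leaves remain, descend from the root into the larger child until the subformula has at most $b$ leaves. It has more than $b/2$ leaves. Ask for its value and substitute the answer. With one final question, this evaluates the formula using at most $3L/b$ questions of type $(b,2^b)$. Lemma 1 with $\delta=\epsilon/(2dL)$ gives $\log s\le C(L\lambda/b+b)$. ■

Boosting needs no knowledge of this construction beyond the number $s$. The following argument is a standard analysis of early stopping, in the manner of Zhang and Yu (2005).

**Theorem 2.** *Let $0<\epsilon\le1/2$, and let $s$ be an integer given by Theorem 1 for disagreement probability $\epsilon/16$. Run stagewise boosting with $s$ leaves, $\tau=\lceil64s^2/\epsilon^3\rceil$ rounds, and step $\nu=4s/(\epsilon\tau)$. If $N\ge C(sd/\epsilon)^7$, the expected error is at most $\epsilon$.*

*Proof.* Let $G$ be the forest from Theorem 1. Write
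$$r_j=f-F_j,\qquad a_j=\langle r_j,T_j\rangle_N,\qquad \zeta=\|f-G\|_N^2,\qquad \Delta_j=\|r_j\|_N^2-\zeta.$$
Every tree with at most $s$ leaves satisfies $|\langle r_j,T\rangle_N|\le a_j\|T\|_\infty$. Consequently,
$$\|r_j\|_N^2=\langle r_j,f-G\rangle_N+\langle r_j,G-F_j\rangle_N\le\tfrac12\|r_j\|_N^2+\tfrac12\zeta+(s+\nu j)a_j,$$
so $2a_j\ge\Delta_j/(s+\nu j)$. Since $\Delta_{j+1}=\Delta_j-2\nu a_j+\nu^2$, we obtain
$$(s+\nu j)\Delta_{j+1}\le(s+\nu(j-1))\Delta_j+\nu^2(s+\nu j).$$
Summing and using $\Delta_0\le1$ gives $\Delta_\tau\le s/(\nu\tau)+\nu^2\tau\le\epsilon/2$. As $\mathbb E\zeta\le\epsilon/4$, the expected training error is at most $3\epsilon/4$.

The output is $B=4s/\epsilon$ times a convex combination of trees with values $\pm1$ and at most $s$ leaves. These trees induce at most $8^s(N+1)^{(d+1)s}$ labelings of $N$ points. The loss is $4B$-Lipschitz on $[-B,B]$. Symmetrization, contraction, and Massart's lemma (Shalev-Shwartz and Ben-David 2014, Chapter 26) therefore bound the expected difference between true and training error by $CB^2\sqrt{sd\log N/N}$. This is at most $\epsilon/4$. ■

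### 3.2. A Lower Bound for the Parity Task

We use three classical facts. Let $P\subset\mathbb R^D$ be bounded and convex with positive volume. Let $a$ be its centroid, and let $S$ be the positive definite square root of the covariance matrix of its uniform distribution.

- **(F1)** The volume of a coordinate slice of $P$ is a log-concave function of the fixed coordinates, by the Brunn–Minkowski inequality.
- **(F2)** The closure of $P$ contains $\{a+Sy:|y|\le1\}$ (Kannan, Lovász, and Simonovits 1995, Theorem 4.1).
- **(F3)** We have $\det S\ge(2\pi e)^{-D/2}\operatorname{vol}(P)$, because Gaussians maximize entropy for a given covariance.

Let $\mu_D$ be the uniform probability measure on $[-1,1]^D$. The induction will move the walls of the parity function, so for $\theta\in\mathbb R^D$ we write $\chi_\theta(x)=\prod_j\operatorname{sign}(x_j-\theta_j)$.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Given $m,d\ge1$, put $\alpha=1/(2+\log M)$ and $\beta=c_0\min(\alpha,d^{-1/2})$. For every $0\le D\le d$, every $m$-polytope $P\subseteq[-1,1]^D$, and every $\theta\in\mathbb R^D$,*
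$$\Big|\int_P\chi_\theta\,d\mu_D\Big|\le\mu_D(P)^{1-\alpha}\exp\big(|\theta|_1-\beta(D-1)\big).\tag{2}$$

The proof gains a factor $e^{-\beta}$ for each dimension removed. If some marginal of $P$ is far from uniform, slicing gives this gain through the strict concavity of $u^{1-\alpha}$. Otherwise, we find a wall near which $P$ is almost a slanted prism, over a width of order $1/\sqrt d$. The two halves of the prism nearly cancel. The leftover volume has many pieces, but the exponent $1-\alpha$ reduces the cost of their number to a constant.

*Proof.* Let $0<\eta\le1/8$ be an absolute constant, fixed at the end. Put
$$t=\frac{\eta^2}{72\sqrt d},\qquad c_0=\frac{\eta^2}{288}.$$
Then $\beta\le\min(\alpha/100,t/4)$, $\alpha\le1/2$, and $M^\alpha\le e$.

We use induction on $D$. Write $\mu=\mu_D(P)$, and let $B$ be the right side of (2). The left side is at most $\mu$, which proves (2) if $D\le1$, if $\mu\le2^{-D}$, or if $|\theta|_1\ge\beta D$. We may thus assume
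$$D\ge2,\qquad \operatorname{vol}(P)\ge1,\qquad |\theta|_1<\beta D.$$

*Step 1: reduction to nearly uniform marginals.* For a set $J$ of one or two coordinates, let $P_z$ be the slice at $x_J=z$, and put $p_J(z)=\mu_{D-|J|}(P_z)/\mu$. This function is log-concave and has mean one for uniform $z\in[-1,1]^J$. Let $\theta'$ be $\theta$ with the coordinates in $J$ removed. By induction,
$$\Big|\int_{P_z}\chi_{\theta'}\,d\mu_{D-|J|}\Big|\le e^{\beta|J|}B\,p_J(z)^{1-\alpha}.\tag{3}$$
If $\mathbb E\sqrt{p_J}\le0.99$ for some $J$, Hölder's inequality gives
$$\mathbb E\,p_J^{1-\alpha}\le\big(\mathbb E\sqrt{p_J}\big)^{2\alpha}\le e^{-\alpha/50}\le e^{-2\beta}.$$
Averaging (3) then proves (2).

Otherwise, $\mathbb E(1-\sqrt{p_J})^2\le0.02$ for every such $J$. By Markov's inequality, the convex set $A_J=\{p_J\ge1/2\}$ has probability greater than $3/4$. For any $z$, the set $(A_J+z)/2$ has probability at least $1/8$, and $p_J\ge\sqrt{p_J(z)/2}$ on it. It follows that
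$$p_J\le128\ \text{ everywhere},\qquad p_i\ge\tfrac12\ \text{ on }[-\tfrac12,\tfrac12]\text{ for every coordinate }i.\tag{4}$$
Since $\log p_i$ is concave, (4) implies that $p_i$ is $\Lambda$-Lipschitz on $[-1/4,1/4]$, with the absolute constant $\Lambda=512\log256$.

*Step 2: choice of a direction.* Let $\Gamma$ range over the facets of the closure of $P$, with area $|\Gamma|$ and unit normal $\omega_\Gamma$. By (F2), the hyperplane of $\Gamma$ is at distance at least $|S\omega_\Gamma|$ from the centroid. Decomposing $P$ into cones over its facets gives
$$\sum_\Gamma|\Gamma|\,|S\omega_\Gamma|_1\le\sqrt D\sum_\Gamma|\Gamma|\,|S\omega_\Gamma|\le D^{3/2}\operatorname{vol}(P).$$
We claim that some coordinate $i$ satisfies all three conditions
$$\sum_\Gamma|\Gamma|\,|(S\omega_\Gamma)_i|\le4\sqrt D\operatorname{vol}(P),\qquad |\theta_i|\le\tfrac18,\qquad S_{ii}\ge\tfrac1{18}.$$
The first fails for at most $D/4$ coordinates, and the second for at most $8\beta D<D/4$. For the third, each coordinate has variance at most one, so $S_{ii}\le|Se_i|\le1$. Hadamard's inequality and (F3) give $\prod_iS_{ii}\ge(2\pi e)^{-D/2}>18^{-D/2}$. Hence the third condition fails for fewer than $D/2$ coordinates, which proves the claim.

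Fix such an $i$ and put $v=Se_i/S_{ii}$. Then $v_i=1$ and
$$t|v|_1\le18t\sqrt D\le\eta^2/4.\tag{5}$$
The projection of $P$ along $v$ onto $\{x_i=0\}$ has $(D-1)$-dimensional volume
$$\tfrac12\sum_\Gamma|\Gamma|\,|v\cdot\omega_\Gamma|\le36\sqrt D\operatorname{vol}(P).\tag{6}$$

*Step 3: construction of the prism.* From now on, slices fix the coordinate $i$, and a prime on a vector removes that coordinate. Let
$$\tilde P=(P+tv)\cap(P-tv)\subseteq P.$$
On each line parallel to $v$, parametrized by $x_i$, passing from $P$ to $\tilde P$ removes length at most $2t$. By (6), $\operatorname{vol}(P\setminus\tilde P)\le\eta^2\operatorname{vol}(P)$. The log-concave function $\tilde p(z)=\mu_{D-1}(\tilde P_z)/\mu$ therefore satisfies
$$\tilde p\le p_i,\qquad \int_{-1}^1(p_i-\tilde p)\,dz\le2\eta^2.$$
Each of the intervals $[\theta_i-\eta,\theta_i]$ and $[\theta_i,\theta_i+\eta]$ thus contains a point where $p_i-\tilde p\le2\eta$. By log-concavity, $\tilde p(\theta_i)$ is at least the smaller of the values of $\tilde p$ at these two points. The Lipschitz bound gives $\tilde p(\theta_i)\ge p_i(\theta_i)-(\Lambda+2)\eta$.

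Put $K=\tilde P_{\theta_i}$. For $|u|\le t$, convexity gives $K+uv'\subseteq P_{\theta_i+u}$, and these two $m$-polytopes are parallel. The remainder
$$R_u=P_{\theta_i+u}\setminus(K+uv')$$
is therefore a disjoint union of at most $M$ $m$-polytopes. Since $t\le\eta$,
$$\mu_{D-1}(R_u)=\big(p_i(\theta_i+u)-\tilde p(\theta_i)\big)\mu\le\eta_1\mu,\qquad \eta_1=(2\Lambda+2)\eta.\tag{7}$$
We take $\eta$ small enough that $\eta_1\le1$.

*Step 4: cancellation.* The integral in (2) equals $I_1+I_2+I_3$, where, with inner integrals taken against $\mu_{D-1}$,
$$I_1=\frac12\int_{|z-\theta_i|>t}\operatorname{sign}(z-\theta_i)\Big(\int_{P_z}\chi_{\theta'}\Big)dz,\qquad I_2=\frac12\int_{-t}^t\operatorname{sign}(u)\Big(\int_{R_u}\chi_{\theta'}\Big)du,$$
$$I_3=\frac12\int_0^t\Big(\int_K(\chi_{\theta'-uv'}-\chi_{\theta'+uv'})\Big)du.$$

We have $\mathbb E\,p_i^{1-\alpha}\le1$. The interval omitted from $I_1$ has probability $t$, and $p_i^{1-\alpha}\ge1/2$ on it. Thus (3) gives
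$$|I_1|\le e^\beta B\,(1-t/2).$$
Applying the induction hypothesis to the pieces of $R_u$, and then (1) and (7), gives
$$|I_2|\le e^\beta B\,t\,M^\alpha\eta_1^{1-\alpha}\le e^\beta B\,t\,e\sqrt{\eta_1}.$$

For $I_3$, move the thresholds from $\theta'-uv'$ to $\theta'+uv'$ one at a time. Moving threshold $j$ reverses the sign exactly on the slab $|x_j-\theta_j|<u|v_j|$, up to a null set. Let $K_j$ be the part of $K$ in this slab, which is an $m$-polytope. The inner integral of $I_3$ is then
$$2\sum_{j\ne i}\int_{K_j}\chi_{\theta^{(j)}},$$
where the intermediate vectors satisfy $|\theta^{(j)}|_1\le|\theta|_1+1$ by (5). Since $K\subseteq P_{\theta_i}$, the bound $p_{\{i,j\}}\le128$ gives $\mu_{D-1}(K_j)\le128t|v_j|\mu$. By (5), these measures sum to at most $32\eta^2\mu$. Induction and (1) now give
$$|I_3|\le e^\beta B\,t\,eD^\alpha(32\eta^2)^{1-\alpha}\le e^\beta B\,t\,6e^2\eta.$$

Fix $\eta$ so that $e\sqrt{\eta_1}+6e^2\eta\le1/4$. The three terms total at most $e^\beta B(1-t/4)\le B$. ■

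**Theorem 3.** *On the checkerboard task with any $n\ge2$, every oblique tree $T$ with at most $\ell$ leaves satisfies*
$$|\mathbb E[T\chi]|\le C\|T\|_\infty\exp\Big(-\frac{cd}{\sqrt d+\log\ell}\Big).$$

*Proof.* Apply Lemma 2 with $m=\ell$, so that $\beta\ge c/(\sqrt d+\log\ell)$. Consider a cube of side two and dimension $D\le d$ on which the target, after translation, is $\pm\chi_0$. The leaves partition it into at most $\ell$ $m$-polytopes. By (1) and (2), the correlation on this cube is at most $\ell^\alpha e^{-\beta(D-1)}\|T\|_\infty\le e^2e^{-\beta D}\|T\|_\infty$.

For general $n$, group the intervals of each axis into consecutive pairs, leaving one over if $n$ is odd. Condition on the group of each coordinate, and on the exact values of coordinates in a leftover interval. This produces a cube of the kind just considered. Its dimension $D$ is binomial with $d$ trials and success probability at least $2/3$. Hence $\mathbb E e^{-\beta D}\le e^{-\beta d/3}$. ■

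### 3.3. A Matching Lower Bound for the Checkerboard Task

On a fine board, a polytope of moderate volume is wide in most directions. A random translation in those directions hardly changes the polytope, and the next lemma shows that it can average the checkerboard almost to zero. Its proof combines the band-limited window of Eldan and Shamir (2016) with the subspace counting argument of Odlyzko (1988).

**Lemma 3.** *Let $V\subseteq\mathbb R^d$ be a subspace of codimension $k\le d/4$, and put $\gamma=(2/\pi)^{d/2}$. There is a random vector $W\in V$ with $\mathbb E|W|\le Cd^2$ such that $|\mathbb E\chi(x+W)|\le\gamma$ for every $x\in\mathbb R^d$.*

*Proof.* Any subspace is the graph, over some set of coordinates, of a matrix with entries in $[-1,1]$. This follows from Cramer's rule after choosing a largest minor of a basis matrix. Reorder the coordinates so that $V=\{(u,Au):u\in\mathbb R^D\}$, where $D=d-k$ and $|A_{ij}|\le1$.

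Fix a real, even Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in $[-1,1]$. Put $\phi(u)=\prod_{j=1}^Dd^{-1/2}\psi(u_j/d)$. Let $U$ have density $\phi^2$, and set $W=(U,AU)$. The coordinates of $U$ are independent and centered, with variance $O(d^2)$. Hence $\mathbb E|W|^2\le Cd^4$.

Write $x=(x',x'')\in\mathbb R^D\times\mathbb R^k$, and use $\chi$ for the checkerboard in each dimension. Then $\mathbb E\chi(x+W)$ is the $L^2$ inner product of
$$H_1(u)=\chi(x'+u)\phi(u),\qquad H_2(u)=\chi(x''+Au)\phi(u).$$
Let $R$ be the row space of $A$, of dimension $p\le k$. The first factor of $H_2$ is invariant under translations in $R^\perp$. Thus $H_2$ has norm one and Fourier support in $R+[-1/d,1/d]^D$.

The Fourier series of the square wave gives the $L^2$ expansion
$$H_1(u)=\sum_{\xi\in(2\mathbb Z+1)^D}c_\xi\,e^{\mathrm i\pi\xi\cdot u}\phi(u),\qquad |c_\xi|^2=\prod_j\frac4{\pi^2\xi_j^2}.$$
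The functions $e^{\mathrm i\pi\xi\cdot u}\phi(u)$ are orthonormal because their Fourier supports are disjoint. The numbers $|c_\xi|^2$ form a product probability distribution, in which each coordinate has atoms of mass at most $4/\pi^2$.

A term can correlate with $H_2$ only if $\pi\xi$ is within $2/d$ of $R$ in the maximum norm. Write $R$ as a graph over $p$ coordinates, with coefficients in $[-1,1]$. Those $p$ coordinates of $\xi$ determine every other $\pi\xi_j$ to within $2(p+1)/d<\pi$. They therefore determine $\xi$, since the possible values of $\pi\xi_j$ are $2\pi$ apart. The relevant terms have total mass at most $(4/\pi^2)^{D-p}$. By Cauchy–Schwarz, the inner product has absolute value at most $(2/\pi)^{d-2k}\le\gamma$. ■

In the rest of this subsection, $\mu$ denotes Lebesgue measure on $\mathbb R^d$ divided by $n^d$.

**Lemma 4.** *Let $d\ge d_0$, $n\ge d^6$, and $\alpha=\log n/(16\log(2Mn))$. Every $m$-polytope $P$ contained in a translate of $[0,n]^d$ satisfies*
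$$\Big|\int_P\chi\,d\mu\Big|\le2\gamma\,\mu(P)+n^{-\alpha d/32}\mu(P)^{1-\alpha}.$$

*Proof.* Write $I(P)=\int_P\chi\,d\mu$. Let $\kappa\in[0,1]$ be the least number such that
$$|I(P)|\le2\gamma\mu(P)+\kappa\,\mu(P)^{1-\alpha}\tag{8}$$
for all these polytopes. Those with $\mu(P)\le n^{-d/32}$ satisfy (8) with $n^{-\alpha d/32}$ in place of $\kappa$. We show that all the others satisfy it with $\kappa/2$. This gives $\kappa\le\max(n^{-\alpha d/32},\kappa/2)$ and proves the lemma.

Suppose that $\mu(P)>n^{-d/32}$. Let $\sigma_1\ge\cdots\ge\sigma_d$ be the eigenvalues of $S$, and put $k=\lfloor d/4\rfloor$ and $\rho=\sigma_{d-k}$. Since $\sum\sigma_j^2\le dn^2/4$, the arithmetic–geometric mean inequality bounds the product of the first $d-k-1$ eigenvalues by $n^{d-k-1}$. By (F3),
$$(\rho/n)^{k+1}\ge n^{-d}\det S\ge(n^{-1/32}/5)^d.$$
Thus $\rho\ge n^{7/8}/625$. Let $V$ be the span of the first $d-k$ eigenvectors. By (F2), the closure of $P$ contains the ball of radius $\rho$ about $a$ in $a+V$.

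For $w\in V$ with $\lambda=|w|/\rho<1$, the set $(1-\lambda)P+\lambda a$ lies in both $P$ and $P+w$, up to boundaries. Hence, for every $w\in V$,
$$\mu\big(P\,\triangle\,(P+w)\big)\le\frac{2d|w|}{\rho}\,\mu(P).$$
For the vector $W$ of Lemma 3, the expectation of the left side is at most $Cd^3n^{-7/8}\mu(P)\le n^{-1/4}\mu(P)$. That lemma also gives $|\mathbb E\,I(P+W)|\le\gamma\mu(P)$.

The difference $I(P)-I(P+W)$ is a signed sum of integrals over at most $2M$ disjoint $m$-polytopes, each contained in $P$ or in $P+W$. Apply (8) to them, and then (1) and Jensen's inequality:
$$|I(P)|\le\gamma\mu(P)+2\gamma n^{-1/4}\mu(P)+\kappa(2M)^\alpha\big(n^{-1/4}\mu(P)\big)^{1-\alpha}.$$
We have $(2M)^\alpha\le n^{1/16}$ and $\alpha\le1/2$. For $d\ge d_0$, the right side is therefore at most $2\gamma\mu(P)+(\kappa/2)\mu(P)^{1-\alpha}$. ■

**Theorem 4.** *Let $d\ge d_0$ and $n\ge d^6$. On the checkerboard task, every oblique tree with at most $\ell\le n^{d/64}$ leaves satisfies*
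$$|\mathbb E[T\chi]|\le\|T\|_\infty\Big(2(2/\pi)^{d/2}+\exp\Big(-\frac{cd\log^2n}{\log(n\ell)}\Big)\Big).$$

*Proof.* Sum Lemma 4 over the leaves, with $m=\ell$. By (1), the correlation is at most $\|T\|_\infty(2\gamma+(\ell n^{-d/32})^\alpha)$. Now use $\ell n^{-d/32}\le n^{-d/64}$ and $\alpha\ge c\log n/\log(n\ell)$. ■

### 3.4. The Number of Examples

A tree with no empty leaf has at most $N$ leaves. The sample size places no such limit on the number of trees, but for the usual algorithms it does limit their weight. Call a learner *tame* if, from $N$ examples, it almost surely returns a forest of weight at most $4N^2$ whose trees have at most $N$ leaves. Any other fixed polynomial would serve equally well.

**Lemma 5.** *On our tasks, the following learners are tame, provided their trees have no empty leaves.*

1. *Any average of trees whose leaves predict averages of labels, as in bagging and random forests.*
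2. *Stagewise boosting with the parameters and sample size of Theorem 2.*
3. *Least-squares boosting, run for any number of rounds from $F_0=0$ with step $0<\nu\le1$. Here each tree predicts the mean residual in each leaf, and fits the residuals at least as well as the best single split on $x_1$.*

*Proof.* The weights in the first two cases are at most $1$ and $4s/\epsilon$.

In the third case, regard the residual $r_j$ and the tree $T_j$ as vectors in $\mathbb R^N$. Then $T_j$ is an orthogonal projection of $r_j$. Sort the examples by their first coordinates, which are almost surely distinct. Some entry of $r_j$ has magnitude at least $|r_j|/\sqrt N$, so some prefix sum has magnitude at least $|r_j|/(2\sqrt N)$. Projecting onto the indicator of that prefix shows that $|T_j|\ge|r_j|/(2N)$. Also,
$$\nu|T_j|^2\le|r_j|^2-|r_{j+1}|^2\le2|r_j|\,(|r_j|-|r_{j+1}|).$$
Thus $\nu\|T_j\|_\infty\le\nu|T_j|\le4N(|r_j|-|r_{j+1}|)$. The sum over all rounds is at most $4N|r_0|=4N^{3/2}$. ■

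**Theorem 5 (Square-Root Law).** *Fix $0<\epsilon\le1/2$, and consider the checkerboard task with $d\ge d_0$.*

1. *Stagewise boosting, a tame learner, reaches expected error $\epsilon$ from $\exp\big(O_\epsilon(\sqrt{d\log n\log(nd)})\big)$ examples.*
2. *Let $s_*=n^{c\sqrt d}$ if $d^6\le n\le2^{\sqrt d}$, and $s_*=e^{c\sqrt d}$ otherwise. Every $s_*$-forest has error at least $1-1/s_*$. In particular, so does the output of every tame learner given at most $\sqrt{s_*}/2$ examples.*

*The number of examples needed by tame learners is therefore $n^{\Theta(\sqrt d)}$ for $d^6\le n\le2^{\sqrt d}$. For parity, it lies between $e^{\Omega(\sqrt d)}$ and $e^{O(\sqrt{d\log d})}$.*

*Proof.* The first part follows from Theorems 1 and 2 and Lemma 5.

For the second, take the constant $c$ in $s_*$ sufficiently small. If $s_*=e^{c\sqrt d}$, Theorem 3 shows that a tree with at most $s_*$ leaves has $|\mathbb E[T\chi]|\le Cs_*^{-3}\|T\|_\infty$. If $s_*=n^{c\sqrt d}$, Theorem 4 gives the same bound, because $s_*\le2^{cd}$ and $\log(ns_*)\le2c\sqrt d\log n$. Summing over the trees of an $s_*$-forest gives
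$$\mathbb E(F-\chi)^2\ge1-2\,\mathbb E[F\chi]\ge1-2Cs_*^{-2}\ge1-1/s_*.$$
A tame learner with $4N^2\le s_*$ returns an $s_*$-forest. Finally, $\log(nd)\le2\log n$ when $n\ge d^6$, so the two exponents agree up to a constant factor. ■

## 4. DISCUSSIONS

### 4.1. Averaged Trees versus Boosted Trees

The gain in Theorem 5 needs both oblique splits and a large weight. The integral of $\chi$ over an axis-parallel box has absolute value at most one. Hence an axis-aligned $s$-forest has correlation at most $s^2/n^d$, and the conjecture of Bengio et al. (2010) holds for tame axis-aligned learners. This is essentially the counting used by them and by Lyu et al. (2024).

An average of oblique trees has weight at most one, so reaching error $1/2$ requires a single tree with constant correlation. Theorems 3 and 4 then force exponentially many leaves. The table collects the resulting numbers of examples.

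| Learner | Parity | Board with $d^6\le n\le2^{\sqrt d}$ |
|---|---|---|
| Tame axis-aligned forest | $2^{\Omega(d)}$ | $n^{\Omega(d)}$ |
| Oblique tree, or an average of them | $2^{\Omega(d)}$ | $n^{\Omega(d)}$ |
| Boosted oblique trees | $e^{\Omega(\sqrt d)}$ to $e^{O(\sqrt{d\log d})}$ | $n^{\Theta(\sqrt d)}$ |
| Threshold network with two hidden layers | $d^{O(1)}$ | $n^{O(1)}$ |

For the last row, one layer computes the indicators of $x_i\ge a$, a second compares their sum with each integer, and the output takes an alternating sum. This uses $O(nd)$ units. Minimizing the training error over threshold networks of that size needs polynomially many examples (Baum and Haussler 1989).

### 4.2. Architectural Depth and Tree Depth

The upper bound is not special to the checkerboard. Every formula of size $L$ over halfspaces, however deep, can be flattened into a forest and learned from $d^{O(1)}\exp(O(\sqrt{L\log(2dL)}))$ examples at fixed error. Parity shows that the power $1/2$ of $L$ cannot be lowered. This gives the worst-case price of replacing a formula by a forest, up to the logarithmic factor in the exponent.

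The trees in Lemma 1 are very long paths, and on fine boards such unbalanced trees are unavoidable. If every tree has depth at most $n$, Lemma 4 applies to each leaf with $m=n$ and $\alpha\ge1/48$. An $s$-forest of such trees has correlation at most $Cs^2e^{-cd}$. For $n=d^6$, for example, trees of depth $d^6$ still require $e^{\Omega(d)}$ examples from a tame learner.

### 4.3. Extensions and Limits

The lower bounds extend to linear leaves, with $\|T\|_\infty$ read as the supremum over the input cube. An affine prediction $h(x)\in[-A,A]$ is the average of $A\operatorname{sign}(h(x)-u)$ over uniform $u\in[-A,A]$. A tree with linear leaves is thus an average of constant-leaf trees with twice as many leaves.

Theorem 3 also holds for the parity of the signs of independent standard Gaussians, since each is a mixture of centered uniform variables. Our correlation bounds apply to hinge, logistic, and exponential losses as well, through the inequality $\varphi(\chi F)\ge\varphi(0)+\varphi'(0)\chi F$.

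There are three limits. First, Theorem 2 is statistical: it assumes an exact search for each tree, and we do not claim that a top-down heuristic finds these trees. Second, the lower bounds concern the real-valued forest and require the stated bound on its weight. They do not bound the classification error of its sign. Third, the exponents match up to constants on fine boards, while a factor $\sqrt{\log d}$ remains for parity.

## 5. CONCLUSION

Boosted oblique trees do generalize to new variations. On a fine checkerboard they reduce the exponent in the number of examples from $d$ to $\sqrt d$, and no tame forest learner does better. Both directions come from convexity. Small displacements of facets let one polytope carry information about many blocks of the input at once, while cancellation across the walls limits what a polytope with few facets can carry. Summing trees thus recovers a large part of the benefit of depth, and a second hidden layer of threshold units still gives a superpolynomial further saving.

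## REFERENCES

BAUM, E. B., and D. HAUSSLER. 1989. What size net gives valid generalization? Neural Computation, **1**(1):151–160.

BENGIO, Y., O. DELALLEAU, and C. SIMARD. 2010. Decision trees do not generalize to new variations. Computational Intelligence, **26**(4):449–467.

BRANDENBURG, M.-C., M. GRILLO, and C. HERTRICH. 2024. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907.

DANIELY, A. 2017. Depth separation for neural networks. *In* Conference on Learning Theory.

DE, A., S. NADIMPALLI, and R. A. SERVEDIO. 2023. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

ELDAN, R., and O. SHAMIR. 2016. The power of depth for feedforward neural networks. *In* Conference on Learning Theory.

FRIEDMAN, J. H. 2001. Greedy function approximation: A gradient boosting machine. Annals of Statistics, **29**(5):1189–1232.

HÅSTAD, J. 1986. Almost optimal lower bounds for small depth circuits. *In* ACM Symposium on Theory of Computing, pp. 6–20.

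HÅSTAD, J. 2014. On the correlation of parity and small-depth circuits. SIAM Journal on Computing, **43**(5):1699–1708.

KANNAN, R., L. LOVÁSZ, and M. SIMONOVITS. 1995. Isoperimetric problems for convex bodies and a localization lemma. Discrete and Computational Geometry, **13**:541–559.

KLIVANS, A. R., R. O'DONNELL, and R. A. SERVEDIO. 2008. Learning geometric concepts via Gaussian surface area. *In* IEEE Symposium on Foundations of Computer Science.

LYU, S.-H., J.-H. WU, Q.-C. ZHENG, and B. YE. 2024. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108.

ODLYZKO, A. M. 1988. On subspaces spanned by random selections of ±1 vectors. Journal of Combinatorial Theory, Series A, **47**:124–133.

SAFRAN, I. 2026. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

SHALEV-SHWARTZ, S., and S. BEN-DAVID. 2014. Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press.

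TAN, Y. S., J. M. KLUSOWSKI, and K. BALASUBRAMANIAN. 2024. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

TELGARSKY, M. 2016. Benefits of depth in neural networks. *In* Conference on Learning Theory.

VALIANT, L. G. 1983. Exponential lower bounds for restricted monotone circuits. *In* ACM Symposium on Theory of Computing.

VENTURI, L., S. JELASSI, T. OZUCH, and J. BRUNA. 2022. Depth separation beyond radial functions. Journal of Machine Learning Research, **23**.

ZHANG, T., and B. YU. 2005. Boosting with early stopping: Convergence and consistency. Annals of Statistics, **33**(4):1538–1579.
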